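# Probabilistic Explanations for Linear Models via a Sample Quantile

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic sufficient reason explains the decision of a classifier by a set of features that, once fixed, makes that decision likely. Subercaseaux, Arenas and Meel introduced $(\delta,\varepsilon)$-min-SRs, which are explanations of minimum size for some probability threshold within $\varepsilon$ of $\delta$. Their main theorem states that, for a linear model on $d$ features, one can be computed with probability $1-\gamma$ in time $\widetilde O(d/(\varepsilon^2\gamma^2))$. We give a short proof of this theorem. We observe that one pass over $d$ coin flips produces an integer whose $\alpha$-quantile is the minimum explanation size for threshold $\alpha$, for every $\alpha$ at once. It therefore suffices to return a sample quantile. The only external tool is Hoeffding's inequality, and the running time improves to $O(d\log d+d\varepsilon^{-2}\log(2/\gamma))$.

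## 1 Introduction

A common way to explain why a classifier made a decision is to point to a few features of the input that force it. Formal explainability calls such a set a *sufficient reason* (Darwiche and Hirth, 2020). Fewer features may be enough if the decision only has to be likely.

**Example 1.** Suppose a classifier accepts $z\in\{0,1\}^3$ when
$$3z_1-2z_2+z_3\ge 2,$$
and we want to explain why it accepts $x=(1,0,0)$. The values $x_1=1$ and $x_2=0$ force acceptance. The value $x_1=1$ alone does not, but it leads to acceptance for three of the four settings of the other features.

We use the notation of Subercaseaux, Arenas and Meel (2025). A *model* is a function $\mathcal M:\{0,1\}^d\to\{0,1\}$, and its inputs are *instances*. A *partial instance* is a vector $y\in\{0,1,\bot\}^d$, where $\bot$ marks an undefined feature. Its *size* is the number of defined features. We write $y\subseteq x$ when $x$ agrees with $y$ wherever $y$ is defined. Finally, $\mathbf U(y)$ is the uniform distribution on the instances $z$ with $y\subseteq z$.

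## 2 Probabilistic Sufficient Reasons

Fix a model $\mathcal M$ and an instance $x$. We measure the quality of an explanation $y\subseteq x$ by
$$v(y):=\Pr_{z\sim\mathbf U(y)}[\mathcal M(z)=\mathcal M(x)].$$

**Definition 1** (Wäldchen et al., 2021). For $\delta\in[0,1]$, a partial instance $y\subseteq x$ is a *$\delta$-sufficient reason* ($\delta$-SR) if $v(y)\ge\delta$. It is a *minimum* $\delta$-SR if no $\delta$-SR has smaller size.

We write $\operatorname{Min}(\delta)$ for the size of a minimum $\delta$-SR. This function is well defined, since $v(x)=1$, and it is non-decreasing. We study it for the following models.

**Definition 2.** A *linear model* $\mathcal L=(w,t)$ has weights $w\in\mathbb Q^d$ and a threshold $t\in\mathbb Q$. It outputs $\mathcal L(z)=1$ if $w\cdot z\ge t$, and $\mathcal L(z)=0$ otherwise.

## 3 Approximating $\delta$-Sufficient Reasons

We first recall why a relaxation is of interest. Finding minimum $\delta$-SRs is $\mathrm{NP}^{\mathrm{PP}}$-hard for neural networks (Wäldchen et al., 2021). For decision trees it is NP-hard (Arenas et al., 2022) and hard to approximate (Kozachinskiy, 2023). For linear models, a greedy algorithm solves the case $\delta=1$ (Marques-Silva et al., 2020; Barceló et al., 2020), but evaluating $v(y)$ exactly is #P-hard (Barceló et al., 2020).

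### 3.1 The Relaxation: $(\delta,\varepsilon)$-min-SR

Subercaseaux et al. (2025) avoid exact counting by letting the threshold move slightly.

**Definition 3** (Subercaseaux et al., 2025). For $\delta,\varepsilon\in(0,1)$, a *$(\delta,\varepsilon)$-min-SR* is a partial instance that is a minimum $\delta^\star$-SR for some $\delta^\star\in[\delta-\varepsilon,\delta+\varepsilon]$.

We prove their main result (their Theorem 2) with a better running time. As in their analysis, arithmetic operations and comparisons have unit cost.

**Theorem 1.** *There is a randomized algorithm that takes a linear model $\mathcal L$ of dimension $d$, an instance $x$, and $\delta,\varepsilon,\gamma\in(0,1)$, and returns a $(\delta,\varepsilon)$-min-SR with probability at least $1-\gamma$. It runs in time*
$$O\!\left(d\log d+\frac{d}{\varepsilon^2}\log\frac2\gamma\right),$$
*and in particular in time $\widetilde O(d/(\varepsilon^2\gamma^2))$.*

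Koriche et al. (2026) describe the original theorem as the main positive result on this problem, and we know of no argument for it besides the original one. That argument draws a random threshold and runs a binary search on noisy estimates. It then has to control the dependence among the threshold, the estimates and the search path (see Section 4).

Our proof has two steps: (i) a sample quantile of uniform random numbers is close to its nominal level, and (ii) $\operatorname{Min}$ is the quantile function of an integer that is easy to sample.

Several ingredients come from earlier work. The feature scores, and the fact that top-scoring features give optimal explanations of non-decreasing quality, are due to Subercaseaux et al. (2025, Lemma 1). We reprove that fact, with a single coupling in place of their four-case exchange argument. Reducing sample quantiles to the uniform case is classical (Scheffé and Tukey, 1945). Taking a quantile of the first index at which a sample enters a nested family of sets is also the mechanism of nested conformal prediction (Gupta et al., 2021). Sampling has been used to test explanations by Izza et al. (2024) and, along a fixed feature ordering, by Lafifi (2026), in both cases without a guarantee of minimum size. Our contribution is observation (ii) and the proof it yields.

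### 3.2 Estimating a Quantile

We use Hoeffding's (1963) inequality in the following form. If $N$ is binomial with $M$ trials and success probability $p$, and $\varepsilon>0$, then each of the events $N\ge(p+\varepsilon)M$ and $N\le(p-\varepsilon)M$ has probability at most $e^{-2\varepsilon^2M}$. It has a standard consequence.

**Fact 1.** *Let $\delta,\varepsilon\in(0,1)$. Let $U_1,\dots,U_M$ be independent and uniform on $(0,1)$, and let $\delta^\star$ be the $\lceil\delta M\rceil$-th smallest of them. Then*
$$\Pr\big[|\delta^\star-\delta|>\varepsilon\big]\le 2e^{-2\varepsilon^2M}.$$

*Proof.* If $\delta^\star<\delta-\varepsilon$, then $\delta-\varepsilon\in(0,1)$ and at least $\delta M$ of the $U_j$ lie below $\delta-\varepsilon$. If $\delta^\star>\delta+\varepsilon$, then $\delta+\varepsilon\in(0,1)$ and fewer than $\delta M$ of them lie below $\delta+\varepsilon$. Apply Hoeffding's inequality with $p=\delta-\varepsilon$ and $p=\delta+\varepsilon$, respectively. ∎

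### 3.3 Feature Selection

Fix $\mathcal L=(w,t)$ and $x$. The *score* of feature $i$ is
$$s_i:=w_i(2x_i-1)(2\mathcal L(x)-1).$$
Renumber the features so that $s_1\ge\dots\ge s_d$, and put $y^{(k)}:=(x_1,\dots,x_k,\bot,\dots,\bot)$.

For $b\in\{0,1\}^d$, let $x\oplus b$ be the result of flipping those features $i$ of $x$ for which $b_i=1$. Flipping feature $i$ subtracts $s_i$ from the weighted sum when $\mathcal L(x)=1$, and adds $s_i$ when $\mathcal L(x)=0$. Hence
$$
\mathcal L(x\oplus b)=\mathcal L(x)\iff\sum_{i=1}^d s_ib_i\in I,
\qquad
I:=\begin{cases}(-\infty,\;w\cdot x-t]&\text{if }\mathcal L(x)=1,\\[2pt](-\infty,\;t-w\cdot x)&\text{if }\mathcal L(x)=0.\end{cases}
\tag{1}
$$
We will only use that $I$ is closed downward and contains $0$.

Now flip features at random, undo the flips in order of score, and stop as soon as the decision agrees with $\mathcal L(x)$.

**Definition 4.** For $b$ uniform in $\{0,1\}^d$ and $0\le k\le d$, let
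$$T_k:=\sum_{i>k}s_ib_i,\qquad K:=\min\{k: T_k\in I\}.$$

The minimum exists because $T_d=0$. The distribution function of $K$ gives the best quality attainable at each size.

**Lemma 1.** *For every $k\in\{0,\dots,d\}$ and every $y\subseteq x$ of size at most $k$,*
$$v(y)\;\le\;\Pr[K\le k]\;=\;v(y^{(k)}).$$

*Proof.* Let $0\le j<d$. If $s_{j+1}\ge0$, then $T_{j+1}\le T_j$. Otherwise all later scores are negative too, and $T_{j+1}\le0$. Either way, $T_j\in I$ implies $T_{j+1}\in I$. Together with (1), this gives
$$\Pr[K\le k]=\Pr[T_k\in I]=v(y^{(k)}).$$

Next, let $y$ have size $\ell\le k$, and list its undefined features as $i_{\ell+1}<\dots<i_d$. Then $i_j\le j$, so $s_{i_j}\ge s_j$, and thus $\sum_{j>\ell}s_{i_j}b_j\ge T_\ell$ for every $b$. We can sample from $\mathbf U(y)$ by flipping feature $i_j$ of $x$ when $b_j=1$, for each $j>\ell$. By (1),
$$v(y)=\Pr\Big[\sum_{j>\ell}s_{i_j}b_j\in I\Big]\le\Pr[T_\ell\in I]\le\Pr[K\le k].\qquad∎$$

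**Example 2.** In Example 1 the scores are $(3,2,-1)$ and $I=(-\infty,1]$. The eight vectors $b$ give the following values.

| $b$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $T_0$ | 0 | −1 | 2 | 1 | 3 | 2 | 5 | 4 |
| $T_1$ | 0 | −1 | 2 | 1 | 0 | −1 | 2 | 1 |
| $T_2$ | 0 | −1 | 0 | −1 | 0 | −1 | 0 | −1 |
| $K$ | 0 | 0 | 2 | 0 | 1 | 1 | 2 | 1 |

Thus $\Pr[K\le k]$ equals $3/8$, $3/4$ and $1$ for $k=0,1,2$. These are the values of $v$ at $(\bot,\bot,\bot)$, $(1,\bot,\bot)$ and $(1,0,\bot)$.

We can now state the algorithm and prove the theorem.

> **Algorithm 1: QuantileExplainer**
>
> **Input:** A linear model $\mathcal L$, an instance $x$, and $\delta,\varepsilon,\gamma\in(0,1)$.
>
> 1. Sort the features by non-increasing score.
> 2. Draw $M:=\lceil\ln(2/\gamma)/(2\varepsilon^2)\rceil$ independent copies $K_1,\dots,K_M$ of $K$.
> 3. Return $y^{(k^\star)}$, where $k^\star$ is the $\lceil\delta M\rceil$-th smallest of $K_1,\dots,K_M$, counted with multiplicity.

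*Proof of Theorem 1.* By Lemma 1, for every $\alpha\in(0,1)$ the partial instance $y^{(\operatorname{Min}(\alpha))}$ is a minimum $\alpha$-SR, and
$$\operatorname{Min}(\alpha)\le k\iff\alpha\le\Pr[K\le k]\qquad(0\le k\le d).\tag{2}$$
If $U$ is uniform on $(0,1)$, then (2) gives $\Pr[\operatorname{Min}(U)\le k]=\Pr[K\le k]$. That is, $K$ has the same distribution as $\operatorname{Min}(U)$. To analyze the output, we may therefore assume that $K_j=\operatorname{Min}(U_j)$ for independent uniform $U_1,\dots,U_M$.

Let $\delta^\star$ be the $\lceil\delta M\rceil$-th smallest of the $U_j$. Since $\operatorname{Min}$ is non-decreasing, $k^\star=\operatorname{Min}(\delta^\star)$, so the output is a minimum $\delta^\star$-SR. By Fact 1 and the choice of $M$, we have $|\delta^\star-\delta|\le\varepsilon$ with probability at least $1-\gamma$.

Sorting takes time $O(d\log d)$. Each copy of $K$ takes $d$ random bits and $O(d)$ operations, using $T_d=0$ and $T_{k-1}=T_k+s_kb_k$. Since the $K_j$ lie in $\{0,\dots,d\}$, we find $k^\star$ by counting in time $O(d+M)$. The total is $O(d\log d+dM)$. ∎

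## 4 Choosing the Threshold in Advance

Definition 3 asks only that a suitable $\delta^\star$ exist, and in our proof $\delta^\star$ appears only in the analysis. The algorithm of Subercaseaux et al. (2025) aims at more than their theorem states. It draws $\delta^\star$ uniformly from $[\delta-\varepsilon,\delta+\varepsilon]$ at the start, and seeks a minimum explanation for that particular value by comparing it with averages of $M$ Boolean samples. The next proposition, proved in the appendix, explains why we do not take this route.

**Proposition 1.** *Let $d$ be odd, $w=x=(1,\dots,1)$ and $t=d/2$. Let $\delta^\star$ be uniform on $[5/8,7/8]$, and let $M$ be a positive integer. Suppose a randomized procedure accesses $\delta^\star$ only through tests "$a/M\ge\delta^\star$" with $a$ an integer. Then it returns a minimum $\delta^\star$-SR with probability $O(M/\sqrt d)$.*

For fixed $\varepsilon$ and $\gamma$, their $M$ is polylogarithmic in $d$, so this probability tends to $0$. The stronger claim made within their proof therefore fails for large $d$. The step affected is their Equation (4), which treats the path of the error-free binary search as a fixed set, although it depends on $\delta^\star$. Their theorem holds as stated, by Theorem 1.

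## 5 Conclusions and Future Work

For a linear model, the minimum explanation sizes are the quantiles of one easily sampled integer. Computing a $(\delta,\varepsilon)$-min-SR thus amounts to taking a sample quantile, with a number of samples independent of $d$. This also lowers the dependence on $1/\gamma$, one of the goals listed by Subercaseaux et al. (2025). They mention $d=500$, $\varepsilon=0.1$ and $\gamma=0.01$ as an expensive setting. There their formula prescribes more than $10^8$ samples per search step, while Algorithm 1 uses $265$ in total.

Lemma 1 uses only that the bits $b_i$ are independent and identically distributed. Given suitably biased coins, the same proof therefore applies when each undefined feature differs from its value in $x$ independently with a common probability. This covers the local distributions considered by Koriche et al. (2026). Under a general product distribution, one feature cannot use the coin of another, and our argument does not settle that case.

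## Appendix

The following argument is not needed for Theorem 1.

*Proof of Proposition 1.* All scores equal $1$, and $I=(-\infty,d/2]$. For $k\ge1$, the event $K=k$ forces $T_{k-1}=(d+1)/2$. The variable $T_{k-1}$ is a sum of $n=d-k+1$ fair bits, so this is impossible unless $n>d/2$. In that case, Stirling's formula gives
$$\Pr[K=k]\le 2^{-n}\binom{n}{\lfloor n/2\rfloor}=O(1/\sqrt d).$$
By (2), the values $\alpha\in(0,1)$ with $\operatorname{Min}(\alpha)=k$ form an interval of length $\Pr[K=k]$. Since $\delta^\star$ has density at most $4$, we obtain $\Pr[\operatorname{Min}(\delta^\star)=k]=O(1/\sqrt d)$, uniformly in $k\ge1$. For $k=0$ this probability is zero, because $v(y^{(0)})=1/2<5/8$.

Now fix the internal random choices of the procedure, which are independent of $\delta^\star$. The outcome of every test is determined by $\lceil M\delta^\star\rceil\in\{1,\dots,M\}$, so the procedure has at most $M$ possible outputs. It succeeds only if $\operatorname{Min}(\delta^\star)$ equals the size of one of them, which has probability $O(M/\sqrt d)$ by a union bound. Averaging over the internal choices completes the proof. ∎
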